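# Identifiability horizons in a linear dynamic network: path formulas and optimal signal allocation under full measurement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A module of a dynamic network that is not identifiable may still have identifiable impulse response coefficients. We study these coefficients when all internal signals are measured and the modules are strictly proper and of unrestricted order. They form an initial segment of the impulse response, whose length we call the horizon. If the known modules cause no cancellations, the generic horizon is the difference between the lengths of two shortest families of vertex disjoint paths. Under the same condition, and for target modules with a common output, we determine the largest generic horizon attainable with $k$ additional excitation signals, whatever signals are initially present. One list of vertices, computed in polynomial time, is optimal for all $k$ at once. Disconnecting sets can be far from optimal: two signals may give a horizon for which blocking all short parallel paths requires arbitrarily many. Four variants of the allocation problem are shown to be NP-hard, and an indirect method recovers the identifiable coefficients.

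## 1 Introduction

In the module framework for dynamic networks [1, 2], vertices are signals and edges are transfer functions. Network identifiability asks whether the data determine these transfer functions [3]. Its generic version can be decided by counting vertex disjoint paths when all vertices are excited [4] or all are measured [5].

For the latter case, Shi, Cheng and Van den Hof [5] also treat the synthesis problem. They make a subnetwork identifiable by exciting its inputs and a disconnecting set, and they leave open whether this allocation is minimal when some signals are already present. Related work concerns allocation for the full network [6, 7], partial excitation and measurement [8], and local identifiability [9, 10]. In these works a module either is or is not identifiable.

We ask what can be learned about a subnetwork with *fewer* signals than the method of [5] requires, and where those signals should be placed. The answer depends on the delays in the network. For strictly proper modules of unrestricted order, with no cancellations among the known modules, we obtain the following.

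- The number of generically identifiable impulse response coefficients of a module is a difference of two minimum cost flow values (Theorem 2). The path condition of [5] is the case in which this difference is infinite.
- For modules with a common output, the trade-off between this number and the number of added signals is determined exactly, and a greedy algorithm attains it for every budget (Theorem 4). Its last point shows that the allocation of [5] is minimal (Corollary 1).
- Exciting a set that blocks all short parallel paths, the direct extension of [5], can be worse than optimal by an unbounded factor (Example 2).

Several tools are classical. The relation between delays of minors and shortest path families comes from structured systems [11, 12, 13]. Greedy selection of optimal minors is studied in [14], and parallels successive shortest path augmentation [15]. Control problems that involve only the first Markov parameters are known as partial decoupling problems [16, 17], and minimum cuts are used to place actuators and sensors for exact decoupling [18]. The main new step here is Proposition 1. It compares two models that differ in one module, and thereby turns the allocation problem into a low-rank approximation problem.

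Section 2 formulates the problem. Sections 3, 4 and 5 give algebraic, path-based and disconnecting-set-based conditions. Signal allocation is treated in Section 6 and identification in Section 7.

## 2 Preliminaries and problem formulation

### 2.1 Dynamic networks

The measured internal signals $\mathcal W$ satisfy
$$w=G(q)w+R(q)r+H(q)e,$$
where $q^{-1}$ is the delay operator, $r$ is measured, and $e$ is white noise with covariance $\Lambda$. The entries of $r$ and $e$ form the possibly empty set $\mathcal X$ of external signals.

**Assumption 1.** $G$ has zero diagonal and is strictly proper. The matrices $G$, $R$, $H$ and $(I-G)^{-1}$ are rational, proper and stable. The top square block $H_a$ of $H$ is monic with a stable inverse, and $\Lambda>0$.

On $\mathcal V=\mathcal W\cup\mathcal X$ define
$$A=\begin{bmatrix}G&[R\;\;H]\\0&0\end{bmatrix},\qquad T=(I-A)^{-1}.$$
Subscripts select rows and columns, and $w_i$ is abbreviated to $i$ in subscripts. The second-order properties of $(w,r)$ determine $T_{\mathcal{WX}}$ [3], [5, Proposition 1], and are determined by $T_{\mathcal{WX}}$ and $\Lambda$.

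Write $\zeta=q^{-1}$. The *delay* $\nu(f)$ of a rational function $f$ is the lowest exponent in its Laurent series in $\zeta$, with $\nu(0)=\infty$. Thus $f$ is proper if and only if $\nu(f)\ge0$.

### 2.2 Model sets

A model set $\mathcal M$ is specified by a directed graph on $\mathcal V$, without self-loops or edges into $\mathcal X$. Each edge $a$ has an integer delay $d_a\ge0$, with $d_a\ge1$ if it starts in $\mathcal W$.

- A *known* edge carries a fixed transfer function of delay $d_a$.
- An *unknown* edge carries $\zeta^{d_a}F_a$, where $F_a$ is any proper and stable rational function.

The entry $A_{vu}$ is the transfer function on the edge from $u$ to $v$, or zero if there is none. An external signal may have both a known and an unknown edge to the same vertex, and these are then added. This describes the diagonal entries of $H_a$. All unknown edges in $H_a$ have delay at least one.

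The set $\mathcal M$ consists of all choices of the $F_a$ and of $\Lambda$ that satisfy Assumption 1, and is assumed nonempty. Sufficiently small stable perturbations of the $F_a$ stay in $\mathcal M$. The orders are unrestricted, as in the necessity results of [5, Assumption 4]. With a prior bound on the orders, the horizons below are only lower bounds.

Let $\theta$ collect the constant terms of the $F_a$. It ranges over an open set. A property holds *generically* if it holds for all models whose $\theta$ lies outside the zero set of some nonzero polynomial.

### 2.3 Identifiability horizon

Fix an output $w_j$. Let $\mathcal U\subseteq\mathcal V$ contain the vertices with an unknown edge to $w_j$, and write the transfer function of that edge as $\zeta^{\delta_u}F_u$. The sets used in [5] are $\mathcal W_j=\mathcal U\cap\mathcal W$ and $\mathcal X_j=\mathcal X\setminus\mathcal U$. The target modules are $G_{ji}=\zeta^{\delta_i}F_i$, for $w_i$ in a nonempty set $\bar{\mathcal W}_j\subseteq\mathcal W_j$.

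An *allocation* $\mathcal S\subseteq\mathcal W$ adds a separate measured signal, with unit gain, at each vertex of $\mathcal S$. The data then determine $T_{\mathcal{WY}}$, where $\mathcal Y=\mathcal X\cup\mathcal S$.

**Definition 1.** For $w_i\in\mathcal W_j$, the *horizon* of $G_{ji}$ at a model $M\in\mathcal M$ is
$$h_i(\mathcal Y)=\min\{\nu(F_i'-F_i): M'\in\mathcal M,\ T'_{\mathcal{WY}}=T_{\mathcal{WY}}\}.$$
The horizon of the subnetwork is $h(\mathcal Y)=\min_{w_i\in\bar{\mathcal W}_j}h_i(\mathcal Y)$.

Thus the first $h_i$ unknown impulse response coefficients of $G_{ji}$ are determined by the data. Identifiability of $G_{ji}$ means $h_i=\infty$.

### 2.4 Problem formulation

**Example 1.** The network of [5, Example 1] has a noise source at $w_1$, unknown modules $G_{21},G_{32},G_{43},G_{41}$, and a known module $G_{42}$. Let all modules have delay one. Generically, the data determine $G_{21}$, $G_{32}$ and
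$$G_{41}+G_{43}G_{32}G_{21}.$$
So $G_{41}$ is not identifiable. However, the second term starts at lag three, and the coefficients of $G_{41}$ at lags one and two can be read off. Its horizon is two.

We seek the generic horizon of a given subnetwork, and an allocation of at most $k$ signals that maximizes it.

### 2.5 Notations and definitions

For a rational matrix $P$, let $\lambda_k(P)$ be the smallest delay of a $k\times k$ minor. We set $\lambda_0=0$ and $\nu(P)=\lambda_1(P)$, and a minimum over the empty set is $\infty$. The notation $O(\zeta^n)$ stands for a matrix of delay at least $n$. A *biproper* matrix is proper with a proper inverse. By the Cauchy–Binet formula, multiplication by biproper matrices preserves every $\lambda_k$. Unit vectors are denoted by $\varepsilon_u$.

A *linking* is a family of vertex disjoint paths, where a single vertex counts as a path. The maximum size of a linking from $\mathcal Y$ to $\mathcal B$ is $b_{\mathcal Y\to\mathcal B}$. The *length* of a path ending at $u\in\mathcal U$ is the sum of its edge delays plus $\delta_u$. For $\mathcal B\subseteq\mathcal U$, let $\ell_k(\mathcal Y,\mathcal B)$ be the minimum total length of a linking of size $k$ from $\mathcal Y$ to $\mathcal B$. This is a minimum cost flow value with unit vertex capacities, and is computable in polynomial time.

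## 3 Algebraic conditions

Define
$$t=\operatorname{diag}(\zeta^{\delta_u})_{u\in\mathcal U}\;T_{\mathcal{UV}}.$$
Its columns are written $t_v$, and $t_{\mathcal Y}$ collects those indexed by $\mathcal Y$. Let $\mathbb K_{\mathcal Y}$ be the set of proper row vectors $y$ with $yt_{\mathcal Y}=0$. For a rational column vector $z$, put
$$\eta_{\mathcal Y}(z)=\min_{y\in\mathbb K_{\mathcal Y}}\nu(yz).$$

**Lemma 1.** For every model, $h_i(\mathcal Y)=\eta_{\mathcal Y}(\varepsilon_i)$. The coefficient of $\zeta^k$ in $F_i$, $k\ge0$, is determined by the data if and only if $k<h_i(\mathcal Y)$.

*Proof.* The rows of $T$ indexed by $\mathcal X$ do not depend on the model. Since $(I-A)T_{\mathcal{VY}}=I_{\mathcal{VY}}$, the equality $T'_{\mathcal{WY}}=T_{\mathcal{WY}}$ is equivalent to $(A'-A)T_{\mathcal{VY}}=0$. Row $j$ of this equation says that $(F'_u-F_u)_{u\in\mathcal U}\in\mathbb K_{\mathcal Y}$. Hence $h_i\ge\eta_{\mathcal Y}(\varepsilon_i)$.

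Conversely, let $y\in\mathbb K_{\mathcal Y}$ attain a finite value $\eta_{\mathcal Y}(\varepsilon_i)$. Multiplying by a common denominator of delay zero, we may assume that $y$ is polynomial in $\zeta$. For any $m\ge0$, add $\alpha\zeta^my_u$ to each $F_u$. For small $\alpha\ne0$ this gives a model in $\mathcal M$ with the same data, in which the coefficient of $\zeta^{\nu(y_i)+m}$ in $F_i$ has changed. ∎

The next lemma holds for any rational matrix $t$, and is proved in the Appendix.

**Lemma 2.** Let $\rho=\operatorname{rank}t_{\mathcal Y}$, and let $\det t_{\mathcal B\mathcal Y_0}$ be a $\rho\times\rho$ minor of $t_{\mathcal Y}$ of smallest delay. Order $\mathcal U$ with $\mathcal B$ first, and put
$$K=t_{(\mathcal U\setminus\mathcal B)\mathcal Y_0}\,t_{\mathcal B\mathcal Y_0}^{-1},\qquad N=[-K\;\;I].$$

(a) The rows of $N$ form a basis of $\mathbb K_{\mathcal Y}$ over the proper functions. Hence $\eta_{\mathcal Y}(z)=\nu(Nz)$.

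(b) $\eta_{\mathcal Y}(z)=\max_x\nu(z-t_{\mathcal Y}x)$, where $x$ ranges over all rational vectors.

(c) For every matrix $Z$ with $k$ columns,
$$\min_{\mathcal Y'\subseteq\mathcal Y,\ |\mathcal Y'|=\rho}\lambda_{\rho+k}([t_{\mathcal Y'}\;\;Z])=\lambda_\rho(t_{\mathcal Y})+\lambda_k(NZ).$$

By (b), a horizon of at least $n$ means that some filtered combination of the external signals produces an impulse at the target input while keeping the other inputs at rest for $n$ steps, after alignment by the delays $\delta_u$. The filters need not be causal.

**Theorem 1.** For every model, with $\rho=\operatorname{rank}t_{\mathcal Y}$,
$$h_i(\mathcal Y)=\eta_{\mathcal Y}(\varepsilon_i)=\lambda_\rho\big(t_{(\mathcal U\setminus\{w_i\})\mathcal Y}\big)-\lambda_\rho(t_{\mathcal Y}).\tag{1}$$

*Proof.* Apply Lemma 2(c) with $Z=\varepsilon_i$, and expand the minors along the last column. ∎

## 4 Path-based conditions for the generic horizon

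Known modules can cancel each other in ways that the graph does not show. Let $A^0$ be the part of $A$ formed by the known edges.

**Assumption 2.** The delay of every minor of $I-A^0$ equals the smallest delay of a term in its Leibniz expansion.

This strengthens [5, Assumption 5] from ranks to delays. It holds for almost all leading coefficients of the known edges. It also holds if all modules are unknown and each external signal has at most one known edge, since each minor then has at most one nonzero term.

**Lemma 3.** There is a nonzero polynomial in $\theta$ such that the models outside its zero set, called *regular*, have the following properties.

(a) Each minor of $T$ has the same delay in all regular models.

(b) Under Assumption 2, for $\mathcal B,\mathcal Y\subseteq\mathcal V$ of equal size, $\nu(\det T_{\mathcal{BY}})$ is the minimum total edge delay of a linking of that size from $\mathcal Y$ to $\mathcal B$.

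(c) Let there be an edge of delay $d$ from $w_i$ to $w_b$. If this edge is unknown or Assumption 2 holds, then for all small real $\alpha$, replacing $A$ by $A+\alpha\zeta^d\varepsilon_b\varepsilon_i^{\top}$ preserves the delays of all minors of $T$.

Parts (a) and (b) adapt results of [11, 12, 13]. A proof is given in the Appendix.

**Theorem 2.** Under Assumption 2, for every regular model and with $\rho=b_{\mathcal Y\to\mathcal U}$,
$$h_i(\mathcal Y)=\ell_\rho(\mathcal Y,\mathcal U\setminus\{w_i\})-\ell_\rho(\mathcal Y,\mathcal U).\tag{2}$$

*Proof.* We have $\nu(\det t_{\mathcal{BY}'})=\nu(\det T_{\mathcal{BY}'})+\sum_{u\in\mathcal B}\delta_u$. By Lemma 3(b), this is the minimum length of a linking from $\mathcal Y'$ onto $\mathcal B$. So $\operatorname{rank}t_{\mathcal Y}=b_{\mathcal Y\to\mathcal U}$, and (1) becomes (2). ∎

The horizon is therefore the extra length that a maximum linking needs when no path may end at the target input. In Example 1 the two lengths are $3$ and $1$.

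Since no edge enters $\mathcal X$, the vertices of $\mathcal U\cap\mathcal X$ can always serve as one-vertex paths. For $\mathcal A\subseteq\mathcal W_j$ this gives
$$b_{\mathcal X\cup\mathcal S\to(\mathcal U\cap\mathcal X)\cup\mathcal A}=|\mathcal U\cap\mathcal X|+b_{\mathcal X_j\cup\mathcal S\to\mathcal A}.\tag{3}$$
Hence $h_i(\mathcal X)=\infty$ if and only if $b_{\mathcal X_j\to\mathcal W_j\setminus\{w_i\}}<b_{\mathcal X_j\to\mathcal W_j}$. This is the condition of [5, Theorem 3] for one module.

**Remark 1.** Signals outside $\mathcal X_j$ do not contribute to an infinite horizon, but they can extend a finite one. Let the network consist of $G_{ji}$ and one signal $r$, which enters $w_i$ with unit gain and $w_j$ through an unknown edge of delay $d>\delta_i$. Then $\mathcal X_j=\emptyset$, while $h_i=d-\delta_i$.

## 5 Disconnecting-set-based conditions

In [5], a module is made identifiable by exciting its input and a set that blocks all paths to the other inputs of $w_j$. For a finite horizon it is natural to block only the short paths. Call $\mathcal D\subseteq\mathcal W\setminus\{w_i\}$ an *$n$-disconnecting set* if it meets every path from $w_i$ to $\mathcal U\setminus\{w_i\}$ of length less than $\delta_i+n$.

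**Theorem 3.** Let $1\le n\le\infty$. If $w_i\in\mathcal S$ and $\mathcal S\setminus\{w_i\}$ is $n$-disconnecting, then $h_i(\mathcal X\cup\mathcal S)\ge n$ for every model in $\mathcal M$. The converse holds if $\mathcal X=\emptyset$ and all edges are unknown.

*Proof.* Let $\tilde A$ be $A$ with the rows in $\mathcal S$ set to zero, and put $\omega=\zeta^{-\delta_i}(I-\tilde A)^{-1}\varepsilon_i$. Then $(I-A)\omega$ vanishes outside $\mathcal S$, so $\omega=T_{\mathcal{VS}}x$ for some $x$. Moreover, $\omega_i=\zeta^{-\delta_i}$. For $u\in\mathcal U\setminus\{w_i\}$, the entry $\omega_u$ is a sum over walks from $w_i$ to $u$ that avoid $\mathcal S$ after their first vertex. Each such walk contains a path to $u$ of length at least $\delta_i+n$. Thus $t_{\mathcal S}x=\varepsilon_i+O(\zeta^n)$, and Lemma 2(b) applies.

For the converse, first suppose $w_i\notin\mathcal S$. In the model $G=0$, row $i$ of $t_{\mathcal S}$ vanishes, so $h_i=0$. Next, suppose that $w_i\in\mathcal S$ and that a path from $w_i$ to $u\in\mathcal U\setminus\{w_i\}$, of length $\delta_i+g$ with $g<n$, avoids $\mathcal S\setminus\{w_i\}$. Take $F_a=1$ on this path and $F_a=0$ elsewhere. Row $u$ of $t_{\mathcal S}$ is then $\zeta^g$ times row $i$. Hence $\zeta^{\max(0,-g)}(\zeta^g\varepsilon_i-\varepsilon_u)^\top\in\mathbb K_{\mathcal S}$, and $h_i\le\max(0,g)<n$. ∎

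In that setting, disconnecting sets describe exactly what is needed to guarantee a horizon for *all* models. The next section shows that far fewer signals can suffice for *almost all* models.

## 6 Signal allocation

### 6.1 Optimal allocation for every budget

**Assumption 3.** Either Assumption 2 holds, or all edges leaving $\bar{\mathcal W}_j$ are unknown.

The second alternative allows arbitrary known modules elsewhere in the network.

Let $\mathcal N^+$ be the set of out-neighbors of the vertices in $\bar{\mathcal W}_j$, and let $\mathcal C=\bar{\mathcal W}_j\cup\mathcal N^+$. For one module, exciting all of $\mathcal C$ is the experiment proposed in [19]. Write $d_{vi}$ for the delay of the edge from $w_i$ to $v$, with $d_{ii}=0$ and with $d_{vi}=\infty$ for other absent edges. For $v\in\mathcal C$ define
$$c_v=\min_{w_i\in\bar{\mathcal W}_j}(d_{vi}-\delta_i),\qquad z_v=\zeta^{c_v}t_v .$$
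For $\mathcal S\subseteq\mathcal C$, the matrix $z_{\mathcal S}$ has the columns $z_v$, $v\in\mathcal S$.

**Proposition 1.** Under Assumption 3, for every regular model and every $\mathcal Y=\mathcal X\cup\mathcal S$ with $\mathcal S\subseteq\mathcal W$,
$$h(\mathcal Y)=\max\Big\{0,\ \min_{v\in\mathcal C}\eta_{\mathcal Y}(z_v)\Big\}.$$

*Proof.* For $w_i\in\bar{\mathcal W}_j$, column $i$ of $T=I+TA$ gives
$$\varepsilon_i=\zeta^{-\delta_i}t_i-\sum_b\zeta^{-\delta_i}G_{bi}\,t_b,\tag{4}$$
where the sum is over the out-neighbors $w_b$ of $w_i$. So $\varepsilon_i$ is a combination of the $z_v$ with proper coefficients. This proves "$\ge$".

For "$\le$", let $n$ be an integer with $1\le n\le h(\mathcal Y)$. We show that $\eta_{\mathcal Y}(z_v)\ge n$ for all $v\in\mathcal C$. Fix $w_i\in\bar{\mathcal W}_j$ and an out-neighbor $w_b$. Choose $\alpha\ne0$ as in Lemma 3(c), and mark with a prime the objects formed from
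$$A'=A+\alpha\zeta^{d_{bi}}\varepsilon_b\varepsilon_i^\top .$$
The second equality in (1) is purely algebraic, so it gives $\eta'_{\mathcal Y}(\varepsilon_i)=\eta_{\mathcal Y}(\varepsilon_i)\ge n$. By Lemma 2(b) there are $x$ and $x'$ with
$$t_{\mathcal Y}x=\varepsilon_i+O(\zeta^n),\qquad t'_{\mathcal Y}x'=\varepsilon_i+O(\zeta^n).$$

Put $\omega'=T'_{\mathcal{VY}}x'$. Since $n\ge1$, we have $\omega_i'=\zeta^{-\delta_i}\beta$ with $\nu(\beta)=0$. From $(I-A')\omega'=I_{\mathcal{VY}}x'$ it follows that
$$(I-A)\omega'=I_{\mathcal{VY}}x'+\alpha\beta\zeta^{d_{bi}-\delta_i}\varepsilon_b .$$
Multiplying on the left by $t$ gives $t'_{\mathcal Y}x'=t_{\mathcal Y}x'+\alpha\beta\zeta^{d_{bi}-\delta_i}t_b$. Subtracting $t_{\mathcal Y}x$ yields
$$t_{\mathcal Y}(x'-x)+\alpha\beta\zeta^{d_{bi}-\delta_i}t_b=O(\zeta^n).$$
Hence $\eta_{\mathcal Y}(\zeta^{d_{bi}-\delta_i}t_b)\ge n$ for every out-neighbor $w_b$. Now (4) gives $\eta_{\mathcal Y}(\zeta^{-\delta_i}t_i)\ge n$ as well. Every $z_v$ is one of these vectors for some target input $w_i$. ∎

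In words, an experiment that isolates $w_i$ for two values of $G_{bi}$ must be able to compensate, over the same horizon, whatever $w_i$ injects at $w_b$. Every allocation therefore has to approximate the same matrix $z_{\mathcal C}$, wherever its signals are placed.

For a regular model, let $\rho=\operatorname{rank}t_{\mathcal X}$ and $\kappa=\operatorname{rank}t_{\mathcal X\cup\mathcal C}-\rho$. For $0\le k\le\kappa$, define
$$L_k=\min\{\lambda_{\rho+k}([t_{\mathcal X'}\;\;z_{\mathcal S}]):\mathcal X'\subseteq\mathcal X,\ |\mathcal X'|=\rho,\ \mathcal S\subseteq\mathcal C,\ |\mathcal S|=k\}.$$
Put $\sigma_k=L_k-L_{k-1}$ for $1\le k\le\kappa$, and $\sigma_{\kappa+1}=\infty$. By Lemma 3(a), these numbers are the same for all regular models.

Under Assumption 2 they can be read from the graph. Then $\rho=b_{\mathcal X\to\mathcal U}$, and $L_k$ is the minimum cost of a linking to $\mathcal U$ with $\rho$ paths starting in $\mathcal X$ and $k$ paths starting in $\mathcal C$. The cost is the total length plus $c_v$ for each starting vertex $v\in\mathcal C$.

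**Theorem 4.** Let Assumption 3 hold. Then $\sigma_1\le\dots\le\sigma_\kappa$, and there are vertices $s_1,\dots,s_\kappa\in\mathcal C$ such that, for every regular model and every $0\le k\le\kappa$,
$$\max_{\mathcal S\subseteq\mathcal W,\ |\mathcal S|\le k}h(\mathcal X\cup\mathcal S)=h(\mathcal X\cup\{s_1,\dots,s_k\})=\max\{0,\sigma_{k+1}\}.$$
In particular, for $1\le n\le\infty$, the minimum number of additional signals for a generic horizon of at least $n$ is
$$|\{k:\sigma_k<n\}|.$$
Under Assumption 2, Algorithm 1 computes the $s_k$ and $\sigma_k$ in polynomial time.

The proof is given in the Appendix.

> **Algorithm 1** (Signal allocation for all horizons)
>
> **Input:** the graph, its delays, and the target modules.
> **Output:** the pairs $(s_k,\sigma_k)$.
>
> 1. Let $\mathcal Y$ be the set of starting vertices of a maximum linking from $\mathcal X$ to $\mathcal U$.
> 2. For each $v\in\mathcal C\setminus\mathcal Y$, compute $g_v=c_v+\ell_{|\mathcal Y|+1}(\mathcal Y\cup\{v\},\mathcal U)-\ell_{|\mathcal Y|}(\mathcal Y,\mathcal U)$.
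> 3. If no $g_v$ is finite, stop. Otherwise output $(v,g_v)$ for a minimizer $v$, add $v$ to $\mathcal Y$, and return to step 2.

Since the optimal allocations are nested, no signal has to be moved when the budget increases.

**Remark 2.** If the edges leaving $\bar{\mathcal W}_j$ are unknown, the generic bound $\max\{0,\sigma_{k+1}\}$ also holds for $k$ new signals that enter any number of vertices through fixed known filters. Proposition 1 applies to the enlarged model set, and the proof of the bound uses only that $k$ columns are appended to $t_{\mathcal X}$.

**Example 2.** Let $m\ge2$ and $\mathcal X=\emptyset$, and let all edges be unknown. In parallel with the target $G_{ji}$, place $m$ layers of $m$ vertices. Include all edges from $w_i$ to the first layer, from each layer to the next, and from the last layer to $w_j$. Each layer has one *fast* vertex and $m-1$ *slow* vertices. Edges into slow vertices have delay two, and all other edges have delay one.

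The one-vertex path at $w_i$ has cost zero. Every other path from $\mathcal C$ to $\mathcal U$ crosses all layers, and costs $m$ plus its number of slow vertices. A linking of $p$ such paths has at least $(p-1)m$ slow vertices, and this is attained for $1\le p\le m$. Hence
$$(\sigma_1,\dots,\sigma_{m+1})=(0,\ m,\ 2m,\dots,2m).$$
Two signals, at $w_i$ and at the first fast vertex, give the generic horizon $2m$.

A $2m$-disconnecting set must meet every crossing path that contains a fast vertex. A set of fewer than $m$ vertices misses some fast vertex and contains no full layer, so it fails. The allocation of Theorem 3 therefore needs $m+1$ signals for the same horizon.

No such gap occurs at an infinite horizon.

**Corollary 1.** Under Assumption 2, the minimum number of additional signals for generic identifiability of the target modules is
$$\kappa=b_{\mathcal X_j\cup\mathcal C\to\mathcal W_j}-b_{\mathcal X_j\to\mathcal W_j}.$$
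The allocation of [5, Algorithm 1] is minimal, also when $\mathcal X_j\ne\emptyset$.

*Proof.* The formula follows from Theorem 4, Lemma 3(b) and (3). The algorithm of [5] takes a minimum disconnecting set $\mathcal D$ from $\mathcal N^+\cup\mathcal X_j$ to $\mathcal W_j\setminus\bar{\mathcal W}_j$. With $\mathcal D'=\mathcal D\cup\bar{\mathcal W}_j$, it achieves identifiability with $|\mathcal D'|-b_{\mathcal X_j\to\mathcal D'}$ signals. We show that this number is at most $\kappa$.

Since $\mathcal D'$ meets every path from $\mathcal X_j$ to $\mathcal W_j$, we have $b_{\mathcal X_j\to\mathcal D'}\ge b_{\mathcal X_j\to\mathcal W_j}$. By Menger's theorem there is a linking of size $|\mathcal D|$ from $\mathcal N^+\cup\mathcal X_j$ to $\mathcal W_j\setminus\bar{\mathcal W}_j$. Shorten each path so that it starts at its last vertex in $\mathcal N^+\cup\mathcal X_j$. The paths then avoid $\bar{\mathcal W}_j$, because such a vertex would be followed by one in $\mathcal N^+$. Adding the one-vertex paths in $\bar{\mathcal W}_j$ gives $b_{\mathcal X_j\cup\mathcal C\to\mathcal W_j}\ge|\mathcal D'|$. ∎

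### 6.2 Limits of efficient allocation

Algorithm 1 relies on genericity, on the condition on known modules, on free placement of signals, and on a common output. Dropping any one of these makes the problem hard.

**Theorem 5.** For acyclic networks with $\mathcal X=\emptyset$, it is NP-hard to decide whether $k$ signals suffice for each of the following tasks.

(a) One module must have horizon at least $5$ in *every* model.

(b) One module must be generically identifiable, and known modules are arbitrary.

(c) One module must be generically identifiable, and signals may be placed only in a prescribed set.

(d) Two modules with different outputs must be generically identifiable.

In (a), (c) and (d), all edges can be taken unknown.

The proof is given in the Appendix. Part (a) combines Theorem 3 with the hardness of length-bounded cuts [20]. The reduction for (c) follows the one for small circuits in transversal matroids [21].

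## 7 Indirect identification method

A shortest maximum linking also selects the signals from which the coefficients can be computed.

**Corollary 2.** Let Assumption 2 hold and let the model be regular. Let $\mathcal Y_0$ and $\mathcal B$ be the sets of starting and ending vertices of a shortest linking of size $\rho=b_{\mathcal Y\to\mathcal U}$ from $\mathcal Y$ to $\mathcal U$. Define
$$\hat F=\big(T_{j\mathcal Y_0}-I_{j\mathcal Y_0}-A^0_{j\mathcal V}T_{\mathcal V\mathcal Y_0}\big)\,t_{\mathcal B\mathcal Y_0}^{-1}.$$
Then every $w_i\in\mathcal W_j$ with $h_i(\mathcal Y)\ge1$ belongs to $\mathcal B$, and $\nu(\hat F_i-F_i)\ge h_i(\mathcal Y)$.

*Proof.* By Lemma 3(b), the sets $\mathcal Y_0$ and $\mathcal B$ are as in Lemma 2. Let $F=(F_u)_{u\in\mathcal U}$. By row $j$ of $(I-A)T=I$, the expression in parentheses equals $Ft_{\mathcal Y_0}$. Thus $\hat F=F_{\mathcal B}+F_{\mathcal U\setminus\mathcal B}K$. If $w_i\notin\mathcal B$, then $N\varepsilon_i$ is a unit vector and $h_i=0$. Otherwise $h_i$ is the delay of column $i$ of $K$, and the claim follows because $F$ is proper. ∎

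By Cramer's rule, $\hat F_i$ is a quotient of two determinants. The denominator has delay exactly $\ell=\ell_\rho(\mathcal Y,\mathcal U)$, and the numerator has delay at least $\ell$. When estimates are inserted, the first $\ell$ coefficients of both determinants should be discarded before dividing. The first $n$ coefficients of the quotient are then rational functions of the first $\ell+n$ impulse response coefficients of $T$, continuous at the true value.

Consistent estimates of these finitely many coefficients of $T$ therefore give consistent estimates of the first $n$ coefficients of $F_i$, for every finite $n\le h_i$. If $\mathcal Y_0$ contains no noise source, the only internal signals needed are $w_j$, those in $\mathcal B$, and those with a known edge to $w_j$.

## 8 Conclusion

For fully measured networks with strictly proper modules of unrestricted order, the identifiable impulse response coefficients of a module form an initial segment. When the known modules cause no cancellations, its generic length is given by shortest linkings, and one greedy list of vertices maximizes it for every budget and any fixed set of targets with a common output. The disconnecting sets of [5] are optimal at the end of this list, but their length-bounded versions can be arbitrarily wasteful before it. Horizons under simultaneous partial excitation and partial measurement, and the variance of the estimates in Section 7, are not addressed here.

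## Appendix

### Proof of Lemma 2

(a) By Cramer's rule, each entry of $K$ is, up to sign, a $\rho\times\rho$ minor of $t_{\mathcal Y}$ divided by $\det t_{\mathcal B\mathcal Y_0}$. So $K$ is proper. The columns of $t_{\mathcal Y_0}$ span those of $t_{\mathcal Y}$. Hence $yt_{\mathcal Y}=0$ if and only if $y=y_{\mathcal U\setminus\mathcal B}N$.

(b) For every $x$ we have $Nz=N(z-t_{\mathcal Y}x)$, so $\nu(z-t_{\mathcal Y}x)\le\nu(Nz)$. Equality is attained, because
$$z-t_{\mathcal Y_0}t_{\mathcal B\mathcal Y_0}^{-1}[I\;\;0]z=\begin{bmatrix}0\\Nz\end{bmatrix}.$$

(c) We have
$$\begin{bmatrix}I&0\\-K&I\end{bmatrix}[t_{\mathcal Y'}\;\;Z]=\begin{bmatrix}t_{\mathcal{BY}'}&*\\0&NZ\end{bmatrix},$$
and the first factor is biproper. A nonzero minor of order $\rho+k$ of the right side must use all rows in $\mathcal B$. Therefore
$$\lambda_{\rho+k}([t_{\mathcal Y'}\;\;Z])=\nu(\det t_{\mathcal{BY}'})+\lambda_k(NZ).$$
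The minimum over $\mathcal Y'$ is attained at $\mathcal Y_0$. ∎

### Proof of Lemma 3

Since $G$ is strictly proper, $\det(I-A)=1+O(\zeta)$. By Jacobi's identity, $\det T_{\mathcal{BY}}$ thus has the same delay as
$$\det(I-A)_{(\mathcal V\setminus\mathcal Y)(\mathcal V\setminus\mathcal B)}=\sum_J\gamma_J\prod_{a\in J}\zeta^{d_a}F_a.\tag{5}$$
Here $J$ ranges over the sets of unknown edges with distinct heads outside $\mathcal Y$ and distinct tails outside $\mathcal B$. Up to sign, $\gamma_J$ is the minor of $I-A^0$ on the remaining rows and columns.

(a) Let $\mu=\min_J\big(\nu(\gamma_J)+\sum_{a\in J}d_a\big)$. If $\mu=\infty$, then (5) vanishes for every model. Otherwise (5) has delay at least $\mu$, and its coefficient of $\zeta^\mu$ is a polynomial in $\theta$. This polynomial is nonzero, since different sets $J$ give different monomials. Take the product of these polynomials over all pairs $(\mathcal B,\mathcal Y)$ with finite $\mu$.

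(b) Under Assumption 2, $\mu$ is the smallest total edge delay of a term in the full Leibniz expansion of (5). Such a term assigns to each $v\notin\mathcal B$ either $v$ itself or the head of an edge leaving $v$, bijectively onto $\mathcal V\setminus\mathcal Y$. These assignments correspond to a linking from $\mathcal Y$ onto $\mathcal B$ together with disjoint cycles on other vertices. Deleting the cycles gives another such assignment and does not increase the delay.

(c) If the edge is unknown, a small $\alpha$ changes one coordinate of $\theta$ and leaves the model regular. If Assumption 2 holds, every edge $a$ still has delay at least $d_a$ after the perturbation. By the expansion in (b), the perturbed minor has delay at least $\mu$. For finite $\mu$, its coefficient of $\zeta^\mu$ is affine in $\alpha$ and nonzero at $\alpha=0$, and so remains nonzero for small $\alpha$. ∎

### Proof of Theorem 4

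*The greedy sequence.* Put $\mathcal Y^k=\mathcal X\cup\{s_1,\dots,s_k\}$ and
$$\tau_{k+1}=\min_{v\in\mathcal C}\eta_{\mathcal Y^k}(z_v).$$
While this value is finite, let $s_{k+1}$ be a minimizer. By Lemmas 2(c) and 3(a), the same choices are valid for all regular models. By Lemma 2(b), $\eta_{\mathcal Y^k}(z_v)$ is finite exactly when $t_v$ is outside the column span of $t_{\mathcal Y^k}$. So the process stops after $\kappa$ steps, with $\tau_{\kappa+1}=\infty$. Proposition 1 gives $h(\mathcal Y^k)=\max\{0,\tau_{k+1}\}$.

*The equality $\tau_k=\sigma_k$.* Let $N_0$ be the matrix of Lemma 2 for $\mathcal X$. Suppose that the rows of $N_k$ form a basis of $\mathbb K_{\mathcal Y^k}$, with $k<\kappa$, and put $P_k=N_kz_{\mathcal C\setminus\mathcal Y^k}$. Then $\nu(P_k)=\tau_{k+1}$. This delay is attained in column $s_{k+1}$, say in the first row.

Subtract proper multiples of the first row of $N_k$ from the other rows, so that these annihilate $z_{s_{k+1}}$. A combination of the rows now annihilates $z_{s_{k+1}}$ if and only if it does not use the first row. Hence the other rows form a basis $N_{k+1}$ of $\mathbb K_{\mathcal Y^{k+1}}$.

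Subtracting proper multiples of column $s_{k+1}$ clears the rest of the first row of $P_k$, without changing the other rows. Thus $P_k$ is equivalent to $\operatorname{diag}(\zeta^{\tau_{k+1}},P_{k+1})$ under biproper transformations, and in particular $\tau_{k+2}\ge\tau_{k+1}$. By induction there are biproper $Q_1,Q_2$ such that
$$Q_1N_0z_{\mathcal C}Q_2=\Sigma:=\begin{bmatrix}\operatorname{diag}(\zeta^{\tau_1},\dots,\zeta^{\tau_\kappa})&0\\0&0\end{bmatrix}.$$
This is the Smith–McMillan form at infinity. Lemma 2(c) now gives
$$L_k=L_0+\lambda_k(N_0z_{\mathcal C})=L_0+\tau_1+\dots+\tau_k,$$
so $\sigma_k=\tau_k$.

*Optimality.* Let $k<\kappa$ and $n=\max\{0,\sigma_{k+1}\}+1$. Suppose that some $\mathcal S\subseteq\mathcal W$ with $|\mathcal S|\le k$ satisfies $h(\mathcal X\cup\mathcal S)\ge n$. By Proposition 1 and Lemma 2(b), there are rational matrices $P,P',E$ with
$$z_{\mathcal C}=t_{\mathcal X}P+t_{\mathcal S}P'+E,\qquad E=O(\zeta^n).$$
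Since $N_0t_{\mathcal X}=0$, the matrix
$$\Sigma-Q_1N_0EQ_2=Q_1N_0t_{\mathcal S}P'Q_2$$
has rank at most $k$. However, $n>\sigma_{k+1}$, so its leading block of order $k+1$ equals
$$\operatorname{diag}(\zeta^{\sigma_1},\dots,\zeta^{\sigma_{k+1}})\,(I+O(\zeta)),$$
which is nonsingular. This is a contradiction.

*The algorithm.* Under Assumption 2, after $k$ rounds the columns of $t_{\mathcal Y}$ form a basis of the column span of $t_{\mathcal Y^k}$. Lemmas 2(c) and 3(b) then give $g_v=\eta_{\mathcal Y^k}(z_v)$. So Algorithm 1 produces a greedy sequence, using $O(|\mathcal C|^2)$ minimum cost flow computations. ∎

### Proof of Theorem 5

The three problems used below are NP-complete [22]. Delays equal one and edges are unknown, unless stated otherwise.

(a) We reduce from Vertex Cover in a graph $\Gamma$ with a given proper coloring $\chi:V(\Gamma)\to\{1,3,5\}$. This case is NP-hard, because subdividing every edge of a graph twice provides such a coloring and raises the minimum cover size by the number of edges.

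Add $w_i$, $w_j$ and the target edge to $\Gamma$. For each $v\in V(\Gamma)$, add $w_i\to v$ with delay $\chi(v)$ and $v\to w_j$ with delay $6-\chi(v)$. Orient each edge of $\Gamma$ towards the larger color.

A path $w_i\to v$ has length $6$, and a path $w_i\to u\to v$ has length at most $5$. Every path with more edges contains an edge of $\Gamma$. Hence a set is $5$-disconnecting if and only if it contains a vertex cover. By Theorem 3, the minimum number of signals is the minimum cover size plus one.

(b) We reduce from Exact Cover by 3-Sets, with $3p$ elements. Create $w_i$, $w_j$, and a vertex for each element and each triple. Unknown edges go from $w_i$ and from all elements to $w_j$. Known edges equal to $\zeta$ go from $w_i$ to all elements, and from each triple to its elements.

By Lemma 2(b), $h_i(\mathcal S)=\infty$ if and only if $\varepsilon_i$ lies in the column span of $t_{\mathcal S}$. This holds exactly when $w_i\in\mathcal S$ and the all-ones vector on the elements is spanned by the indicator vectors of the elements and triples in $\mathcal S$. Each indicator vector has at most three nonzero entries. So $p+1$ signals suffice if and only if an exact cover exists.

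(c) We reduce from Clique, with graph $\Gamma$ and clique size $p\ge4$. Put $k=\binom p2$. Let $\mathcal U$ consist of $w_i$, the vertices of $\Gamma$, and $k-p-1$ dummy vertices, each with an edge to $w_j$. The prescribed set $\mathcal Q$ has one vertex for each edge of $\Gamma$. This vertex has edges to its two endpoints, to all dummy vertices, and to $w_i$.

Let $\mathcal S\subseteq\mathcal Q$ with $|\mathcal S|\le k$. Every vertex of $\mathcal S$ has an edge to $w_i$. So by Theorem 2, $h_i(\mathcal S)=\infty$ generically if and only if $\mathcal S$ cannot be matched into $\mathcal U\setminus\{w_i\}$. By Hall's theorem, this means that some nonempty $\mathcal S'\subseteq\mathcal S$, covering $v$ vertices of $\Gamma$, satisfies $|\mathcal S'|\ge v+k-p$.

This inequality implies $v\le p$ and $\binom v2-v\ge\binom p2-p$. Hence $v=p$ and $|\mathcal S'|=k$, so $\mathcal S'$ is the edge set of a $p$-clique. Conversely, the edge set of a $p$-clique satisfies the inequality.

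(d) Extend the network in (c) by an output $w_{j'}$ with a new set $\mathcal U'$ of $k$ in-neighbors, one of which is $w_{i'}$. Add edges from $w_{i'}$ to the rest of $\mathcal U'$, and from every vertex of $\mathcal Q$ to every vertex of $\mathcal U'$.

By Theorem 2, any $k$ vertices of $\mathcal Q$ make $G_{j'i'}$ generically identifiable. By Corollary 1, at least $k$ signals are needed for this, and signals without a path to $\mathcal U'$ contribute nothing. So an allocation of at most $k$ signals that identifies $G_{j'i'}$ lies in $\mathcal Q\cup\mathcal U'$. Vertices of $\mathcal U'$ have no path to $\mathcal U$. Therefore $k$ signals identify both modules if and only if the instance in (c) is solvable. ∎

## References

[1] J. Gonçalves, S. Warnick. Necessary and sufficient conditions for dynamical structure reconstruction of LTI networks. *IEEE Trans. Autom. Control* 53(7), 2008.

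[2] P. M. J. Van den Hof, A. G. Dankers, P. S. C. Heuberger, X. Bombois. Identification of dynamic models in complex networks with prediction error methods: basic methods for consistent module estimates. *Automatica* 49(10), 2013.

[3] H. H. M. Weerts, P. M. J. Van den Hof, A. G. Dankers. Identifiability of linear dynamic networks. *Automatica* 89, 2018.

[4] J. M. Hendrickx, M. Gevers, A. S. Bazanella. Identifiability of dynamical networks with partial node measurements. *IEEE Trans. Autom. Control* 64(6), 2019.

[5] S. Shi, X. Cheng, P. M. J. Van den Hof. Generic identifiability of subnetworks in a linear dynamic network: the full measurement case. *Automatica* 137, 2022. arXiv:2008.01495.

[6] X. Cheng, S. Shi, P. M. J. Van den Hof. Allocation of excitation signals for generic identifiability of linear dynamic networks. *IEEE Trans. Autom. Control* 67(2), 2022.

[7] H. J. Dreef, S. Shi, X. Cheng, M. C. F. Donkers, P. M. J. Van den Hof. Excitation allocation for generic identifiability of linear dynamic networks with fixed modules. arXiv:2201.09095.

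[8] S. Shi, X. Cheng, P. M. J. Van den Hof. Single module identifiability in linear dynamic networks with partial excitation and measurement. arXiv:2012.11414.

[9] A. Legat, J. M. Hendrickx. Local network identifiability with partial excitation and measurement. *Proc. 59th IEEE CDC*, 2020.

[10] A. Hansson. Generic local identifiability does not imply generic global identifiability in linear dynamic networks. arXiv:2610.18228.

[11] J. W. van der Woude. On the structure at infinity of a structured system. *Linear Algebra Appl.* 148, 1991.

[12] C. Commault, J.-M. Dion, A. Perez. Disturbance rejection for structured systems. *IEEE Trans. Autom. Control* 36(7), 1991.

[13] K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[14] K. Murota. Finding optimal minors of valuated bimatroids. *Appl. Math. Lett.* 8(4), 1995.

[15] L. R. Ford, D. R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.

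[16] J. C. Martínez García, M. Malabre, R. Rabah. The partial non interacting problem: structural and geometric solutions. *Kybernetika* 30(6), 1994.

[17] U. Başer. Partial disturbance decoupling problem for structured transfer matrix systems by measurement feedback. *Kybernetika* 35(4), 1999.

[18] L. C. G. Lebon, J. de Vlas, J. K. Fichte, C. Altafini. A polynomial-time algorithm for the minimal input/output node cardinality disturbance decoupling problem over networks via output feedback. arXiv:2610.22735.

[19] M. Gevers, A. S. Bazanella, G. V. da Silva. A practical method for the consistent identification of a module in a dynamical network. *IFAC-PapersOnLine* 51(15), 2018.

[20] G. Baier et al. Length-bounded cuts and flows. *ACM Trans. Algorithms* 7(1), 2010.

[21] S. T. McCormick. *A Combinatorial Approach to Some Sparse Matrix Problems*. PhD thesis, Stanford University, 1983.

[22] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
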